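# A Short Proof of the Functional Limit Theorem for Regression Estimates Based on Mixing Trajectories

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Fraiman and Pérez Iribarren on the asymptotic normality in $C[0,1]$ of a locally weighted estimate of a Lipschitz mean curve. The observed curves are identically distributed and $\alpha$-mixing, with convergent long-run covariances, and the moment, smoothness and design conditions we need are implied by theirs. The only result on dependent variables that we quote is Davydov's covariance inequality.

## 1. INTRODUCTION

Suppose that $m$ random curves

$$Y^{(j)}(x)=g(x)+e^{(j)}(x),\qquad E(e^{(j)}(x))=0,\qquad 0\le x\le 1,$$

are recorded at the same $n$ points, and that $g$ is estimated by a local average $g_{nm}$ of the data. Simultaneous inference on $g$ requires the limit law of the whole process $m^{1/2}(g_{nm}-g)$.

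Hart and Wehrly [8] studied the mean square error in this model for uncorrelated curves. Fraiman and Pérez Iribarren [7, Theorem 3.8] obtained a Gaussian limit in $C[0,1]$ for $\alpha$-mixing, possibly nonstationary, sequences of sufficiently regular curves. Their proof rests on Herrndorf's central limit theorem [9], on a tightness criterion from Billingsley [3], and on a separate estimate of the supremum of the smoothing error. For independent curves observed with noise, Degras [5] and Berger, Hermann, and Holzmann [2] obtain limits of this kind from a general functional central limit theorem. Dette, Kokot, and Aue [6] treat fully observed, stationary, geometrically $\varphi$-mixing Lipschitz curves, using large and small blocks.

The proof given here has two steps.

First, we telescope the exponentials of two adjacent sums from their outer ends. Davydov's inequality then shows that their characteristic functions nearly multiply. The scalar central limit theorem follows with blocks of fixed length, without gaps between blocks and without truncation.

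Second, we compare the estimate directly with a polygonal interpolant of the error sum on a fixed dyadic grid. One identity, (3.5) below, then replaces the tightness argument and the separate estimates of the smoothing error and the bias.

Several ingredients are old. The conclusion of the first step goes back to Ibragimov [10] and Herrndorf [9]. Fixed blocks combined with an inequality for characteristic functions are Newman's method for associated variables [11], which Arab and Oliveira [1] extend to variables satisfying a covariance bound for Lipschitz functions. Telescoping before applying a covariance inequality is used by Rio [12] in the Lindeberg method. The dyadic estimate is the usual proof of Kolmogorov's continuity criterion, and (2.3) is a standard bound for positive operators (see Shisha and Mond [13]). What we add is the two-sided telescoping that makes Newman's method work under $\alpha$-mixing, and the direct comparison. We have not found the former in the literature, although it is elementary enough that it may be known.

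Section 2 contains the assumptions and the estimates. Section 3 is divided into three parts, which treat sums of mixing variables, the limit at one point, and the limit in $C[0,1]$. The main result is Theorem 3.2; its proof uses only Remark 2.1 and Lemmas 3.1 and 3.2. The Appendix checks that it contains Theorem 3.8 of [7].

## 2. THE ESTIMATES OF $g(x)$ AND $g'(x)$

We write $\|f\|$ for the supremum norm of a function on $[0,1]$, $\operatorname{Lip}(f)$ for its Lipschitz constant, and $\|X\|_r$ for the $L^r$ norm of a random variable. Let $\mathcal M_j^k$ be the $\sigma$-field generated by the trajectories $e^{(j)},\dots,e^{(k)}$. The design points $x_1,\dots,x_n\in[0,1]$ may depend on $n$, and $n=n(m)$.

**H1.** The processes $e^{(j)}$ are distributed as a zero mean process $e$, and

$$|P(A\cap B)-P(A)P(B)|\le\alpha(d)\qquad\text{for } A\in\mathcal M_1^j,\ B\in\mathcal M_{j+d}^\infty,\ j,d\ge1,$$

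where $\sum_d\alpha(d)^{1-2/r}<\infty$ for some $r>2$. We put $\alpha(0)=1$.

**H2.** The weights satisfy $w_{ni}(x)\ge0$ and $\sum_{i=1}^n w_{ni}(x)=1$.

With $\bar Y=m^{-1}\sum_{j=1}^m Y^{(j)}$, the estimates of [7] are

$$g_{nm}(x)=\sum_{i=1}^n w_{ni}(x)\bar Y(x_i),\qquad Dg_{nm}(x)=\sum_{i=1}^n w_{ni}(x)\,\frac{\bar Y(x_{i+1})-\bar Y(x_i)}{x_{i+1}-x_i},\tag{2.1}$$

where for the second one $x_1<\dots<x_n<x_{n+1}=1$. Put

$$S_m=m^{-1/2}\sum_{j=1}^m e^{(j)},\qquad \pi_n=\sup_x\sum_{i=1}^n w_{ni}(x)(x_i-x)^2 .$$

**Remark 2.1.** Let $Tf(x)=\sum_i w_{ni}(x)f(x_i)$. Then

$$G_m:=m^{1/2}(g_{nm}-g)=TS_m+m^{1/2}(Tg-g).\tag{2.2}$$

By H2 and the Cauchy–Schwarz inequality,

$$\|Tf\|\le\|f\|,\qquad \|Tf-f\|\le\pi_n^{1/2}\operatorname{Lip}(f).\tag{2.3}$$

## 3. ASYMPTOTIC RESULTS

### A. Sums of Mixing Variables

Davydov's inequality [4] states that, for an absolute constant $\kappa\ge1$ and $c(d)=\kappa\,\alpha(d)^{1-2/r}$,

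$$|E(UV)-E(U)E(V)|\le c(k-j)\,\|U\|_r\|V\|_r\tag{3.1}$$

whenever $j\le k$, $U\in L^r$ is $\mathcal M_1^j$-measurable, and $V\in L^r$ is $\mathcal M_k^\infty$-measurable. For $j=k$ this is the Cauchy–Schwarz inequality. We take $\kappa$ large enough to cover complex variables, by separating real and imaginary parts. Under H1, $\sum_d c(d)<\infty$.

**Lemma 3.1.** *Assume H1. Let $X_j$ be a real measurable function of $e^{(j)}$ with $E(X_j)=0$ and $\|X_j\|_r\le b$ for all $j$, and let $Z_m=m^{-1/2}\sum_{j=1}^mX_j$. Then*

(i) $E(Z_m^2)\le 2b^2\sum_{d\ge0}c(d)$;

(ii) $E\exp(\mathrm itZ_m)-\exp(-t^2E(Z_m^2)/2)\to0$ *for every real $t$.*

**Proof.** For (i), expand the square and apply (3.1).

For (ii) we may take $b=1$. Put $u=tm^{-1/2}$, and for an interval $I$ of integers define

$$X_I=\sum_{j\in I}X_j,\qquad \phi(I)=E\exp(\mathrm iuX_I),\qquad \psi(I)=\exp(-u^2E(X_I^2)/2),\qquad \Delta(I)=|\phi(I)-\psi(I)|.$$

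We must show that $\Delta(\{1,\dots,m\})\to0$.

Let the interval $J$ follow immediately after $I$. Telescoping $I$ from the left and $J$ from the right gives

$$\exp(\mathrm iuX_I)=1+\sum_{j\in I}U_j,\qquad U_j=\big(\exp(\mathrm iuX_j)-1\big)\exp\Big(\mathrm iu\sum_{l\in I,\ l<j}X_l\Big),$$

$$\exp(\mathrm iuX_J)=1+\sum_{k\in J}V_k,\qquad V_k=\big(\exp(\mathrm iuX_k)-1\big)\exp\Big(\mathrm iu\sum_{l\in J,\ l>k}X_l\Big).$$

Here $U_j$ is $\mathcal M_1^j$-measurable, $V_k$ is $\mathcal M_k^\infty$-measurable, and both have $L^r$ norm at most $|u|$. Put $R=\sum_{j\in I,\,k\in J}c(k-j)$. Applying (3.1) to each pair $(U_j,V_k)$, we obtain

$$|\phi(I\cup J)-\phi(I)\phi(J)|\le u^2R.$$

Since $\exp(-z)$ is 1-Lipschitz for $z\ge0$, (3.1) also gives

$$|\psi(I\cup J)-\psi(I)\psi(J)|\le u^2|E(X_IX_J)|\le u^2R.$$

As $|\phi|,|\psi|\le1$, it follows that

$$\Delta(I\cup J)\le\Delta(I)+\Delta(J)+2u^2R.\tag{3.2}$$

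Now fix an integer $p\ge1$, and split $\{1,\dots,m\}$ by at most $m/p$ cuts into blocks $J$ of length at most $p$. Join the blocks from left to right. At each step, at most $\min(d,p)$ of the pairs in $R$ have $k-j=d$. Hence (3.2) yields

$$\Delta(\{1,\dots,m\})\le\sum_J\Delta(J)+2t^2\sum_{d\ge1}\min(d/p,1)\,c(d).\tag{3.3}$$

Let $s=\min(r,3)$. Since $\|X_J\|_r\le p$, Taylor's formula shows that $\phi(J)$ and $\psi(J)$ are both within $|up|^s$ of $1-u^2E(X_J^2)/2$. The first sum in (3.3) is therefore at most $2|tp|^sm^{1-s/2}$, which tends to zero as $m\to\infty$. The second sum does not depend on $m$, and tends to zero as $p\to\infty$ by dominated convergence. ∎

### B. Asymptotic Distribution at One Point

The next result, which is not used later, contains Theorem 3.5 of [7].

**Theorem 3.1.** *Assume H1 and H2, that $g$ is Lipschitz, and that $m\pi_n\to0$. Suppose that $\sup_x\|e(x)\|_r\le b<\infty$, that $e$ is mean square continuous at $x_0$, and that $E(S_m(x_0)^2)\to\sigma^2$. Then $G_m(x_0)$ converges weakly to $N(0,\sigma^2)$.*

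**Proof.** By Lemma 3.1(ii), $S_m(x_0)$ has this limit. By (2.2) and (2.3), it remains to show that $m^{-1/2}\sum_{j\le m}D_j$ is negligible, where $D_j=Te^{(j)}(x_0)-e^{(j)}(x_0)$. We have $\|D_j\|_r\le2b$ and, for every $\delta>0$,

$$\varepsilon_m:=\|D_j\|_2\le\sup_{|x-x_0|\le\delta}\|e(x)-e(x_0)\|_2+2b\,\pi_n/\delta^2 .$$

Thus $\varepsilon_m\to0$. As in [7], bound each covariance both by Cauchy–Schwarz and by (3.1). The variance of $m^{-1/2}\sum_{j\le m}D_j$ is then at most $2\sum_{d\ge0}\min(\varepsilon_m^2,4b^2c(d))$, which tends to zero by dominated convergence. ∎

### C. Asymptotic Distribution on $C[0,1]$

From now on the weights and the trajectories are continuous functions of $x$. We need two further assumptions.

**H3.** With $r$ as in H1, $\|e(0)\|_r<\infty$ and $\|e(x)-e(y)\|_r\le K|x-y|^h$ for some $K<\infty$ and $h>1/2$.

**H4.** The limit $\Gamma(x,y)=\lim_mE(S_m(x)S_m(y))$ exists for all $x,y$.

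For a stationary sequence, H4 follows from H1, H3 and (3.1).

Let $P_kf$ be the polygonal function that interpolates $f$ at the points $i2^{-k}$, $0\le i\le2^k$, and put $\rho=2^{1/2-h}<1$.

**Lemma 3.2.** *Let $f$ be a process on $[0,1]$ with $\|f(x)-f(y)\|_2\le L|x-y|^h$, where $h>1/2$. Then $f$ has a continuous version, and for any such version*

$$E\operatorname{Lip}(P_kf)\le L2^k,\qquad E\|f-P_kf\|\le L\rho^k/(1-\rho).\tag{3.4}$$

**Proof.** Let $M_k=\max_{1\le i\le 2^k}|f(i2^{-k})-f((i-1)2^{-k})|$. Bounding the square of the maximum by the sum of the squares gives $E(M_k)\le L\rho^k$. Moreover,

$$\operatorname{Lip}(P_kf)=2^kM_k,\qquad \|P_{k+1}f-P_kf\|\le M_{k+1}.$$

So, almost surely, $P_kf$ converges uniformly to a continuous function whose distance from $P_kf$ is at most $\sum_{l>k}M_l$. This limit is a version of $f$, because $P_kf(x)-f(x)\to0$ in $L^2$, and it is $f$ itself when $f$ is continuous. Taking expectations gives (3.4). ∎

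**Theorem 3.2.** *Assume H1 to H4, with continuous weights and trajectories. If $g$ is Lipschitz and $m\pi_n\to0$, then $m^{1/2}(g_{nm}-g)$ converges weakly in $C[0,1]$ to a zero mean Gaussian process $\gamma$ with covariance $\Gamma$.*

**Proof.** Lemma 3.1(i), applied to $X_j=e^{(j)}(x)-e^{(j)}(y)$, gives

$$\|S_m(x)-S_m(y)\|_2\le L|x-y|^h$$

with $L$ independent of $m$. Being a limit of covariances, $\Gamma$ is the covariance of a zero mean Gaussian process $\gamma$, which obeys the same bound. By Lemma 3.2 we may take $\gamma$ continuous, and (3.4) holds for $\gamma$ and for every $S_m$.

Fix $k$, and apply Lemma 3.1(ii) to an arbitrary linear combination $X_j=\sum_i t_i\,e^{(j)}(i2^{-k})$. By H4 and Lévy's continuity theorem, the vector $(S_m(i2^{-k}))_i$ converges weakly to $(\gamma(i2^{-k}))_i$. Hence $P_kS_m$ converges weakly to $P_k\gamma$ in $C[0,1]$.

By (2.2),

$$G_m-P_kS_m=T(S_m-P_kS_m)+(T-\mathrm{Id})(P_kS_m+m^{1/2}g).\tag{3.5}$$

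Therefore (2.3) and (3.4) give

$$E\|G_m-P_kS_m\|\le\frac{L\rho^k}{1-\rho}+\pi_n^{1/2}\big(L2^k+m^{1/2}\operatorname{Lip}(g)\big),\tag{3.6}$$

and the last term tends to zero as $m\to\infty$.

Let $F$ be a bounded 1-Lipschitz function on $C[0,1]$. Passing from $G_m$ to $P_kS_m$, then to $P_k\gamma$, and then to $\gamma$, we get

$$\limsup_m|EF(G_m)-EF(\gamma)|\le 2L\rho^k/(1-\rho).$$

Let $k\to\infty$. Bounded Lipschitz functions determine weak convergence, so the proof is complete. ∎

The only properties of $T$ used were its linearity and (2.3). The same proof therefore covers the derivative.

**Theorem 3.3.** *Assume H1 and H2, with continuous weights and $\pi_n\to0$, and let $n(m)\to\infty$. Suppose that $g$ and the trajectories of $e$ are continuously differentiable, and that H3 and H4 hold with $e'$ in place of $e$. Let $\gamma_1$ be the zero mean continuous Gaussian process with the covariance given by H4 for $e'$. Then*

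(i) $m^{1/2}(Dg_{nm}-E(Dg_{nm}))$ *converges weakly to $\gamma_1$ in $C[0,1]$;*

(ii) *$E(Dg_{nm})$ may be replaced by $g'$ if $g'$ is Lipschitz and $m\pi_n\to0$, and also, for any continuous $g'$, if $n(m)$ grows fast enough.*

**Proof.** By H3, the function $E(e'(x))$ is continuous, and by Fubini's theorem its integral over every interval vanishes. So $e'$ has zero mean and the derivatives satisfy H1. We have $Dg_{nm}=\tilde T(\bar Y')$ and $E(Dg_{nm})=\tilde Tg'$, where

$$\tilde Tf(x)=\sum_{i=1}^n\frac{w_{ni}(x)}{x_{i+1}-x_i}\int_{x_i}^{x_{i+1}}f(y)\,dy.$$

By H2, every point of $[0,1]$ lies within $\pi_n^{1/2}$ of a design point, so $x_{i+1}-x_i\le2\pi_n^{1/2}$. Thus $\tilde T$ satisfies (2.3) with $3\pi_n^{1/2}$ in place of $\pi_n^{1/2}$. The proof of Theorem 3.2, applied to $e'$ and $\tilde T$ with zero mean curve, now gives (i); in that case (3.6) needs only $\pi_n\to0$.

For (ii) we need $m^{1/2}\|\tilde Tg'-g'\|\to0$. In the Lipschitz case this follows from (2.3) for $\tilde T$. For continuous $g'$, the same bounds and the density of Lipschitz functions give $\|\tilde Tg'-g'\|\to0$ as $n\to\infty$, and $n(m)$ can be chosen accordingly. ∎

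**Remark 3.1.** Theorem 3.9 of [7] lists only the continuity of $g'$, although it refers to an earlier theorem in which $g'$ is Lipschitz. Some restriction such as those in (ii) is needed. Take $x_i=i/(n+1)$ and $g'(x)=1/\log(2/x)$, with $g'(0)=0$. Whatever the weights, the bias at $0$ is at least $1/\log(2n+2)$, which is not $o(m^{-1/2})$ when $n$ is a power of $m$.

## APPENDIX

We verify that the hypotheses of [7, Theorem 3.8] imply those of Theorem 3.2. That theorem assumes identically distributed $\alpha$-mixing continuous trajectories, continuous weights satisfying our H2, and a Lipschitz $g$. Its covariance is defined by the limits in H4, whose existence is assumed through Theorems 3.6 and 3.7 of [7]. Its remaining conditions involve constants $\theta>0$ and $0<a<1$. We take $r=2+\theta$, so that $1-2/r=\theta/(2+\theta)$.

(a) Its condition (i) is that $E|e(0)|^{2+\theta}<\infty$ and $\sum_d\alpha(d)^{(1-a)\theta/(2+\theta)}<\infty$. Since $\alpha(d)\to0$, this gives the summability in H1 and the first part of H3.

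(b) Its condition (ii) is that

$$E\Big(\sup_{|x-y|\le\delta}|e(x)-e(y)|^{2+\theta}\Big)\le K_1\delta^{a_1},\qquad a_1>\frac{2+\theta}{2a}.$$

This gives the second part of H3, with $h=a_1/r>1/(2a)>1/2$.

(c) Its condition (iii) includes $m\pi_n/\delta_n^2\to0$ for some $\delta_n\to0$. Hence $m\pi_n\to0$.

Thus Theorem 3.2 contains the original theorem in full. It needs neither the auxiliary exponent $a$, nor the supremum inside the expectation, nor the sequence $\delta_n$.

The same checks, with $e'$ in place of $e$, apply to Theorem 3.9 of [7], subject to Remark 3.1. Finally, the design conditions for Theorem 3.5 of [7] are $m^{1/2}\delta_n\to0$ and $m^{1/2}\pi_n/\delta_n^2\to0$. Multiplying them gives $m\pi_n/\delta_n\to0$, and so $m\pi_n\to0$, as Theorem 3.1 requires.
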